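# A short proof of the consistency of the Wilcoxon-type generalized BIC

Claude

*Autonomous unpublished manuscript*

## Summary

We give an elementary proof of Wang's theorem that the Wilcoxon-type generalized Bayesian information criterion selects the true linear regression model with probability tending to one. The setting has a fixed number of nonrandom covariates, independent and identically distributed errors, and a class of candidates containing the true model. The design has bounded second moments and no dominant observation, and it identifies the true coefficient vector among the candidates. A single lower bound on the dispersion function excludes both underfitted and overfitted models. The bound follows from two inequalities for the absolute value and one variance calculation, with no quadratic approximation, no convexity lemma and no asymptotic theory for the rank estimator. The errors need not have a density or any moments.

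*Some key words:* BIC; Consistency of model selection; Dispersion function; Pairwise difference; Rank regression; Wilcoxon inference.

## 1. Introduction

Considerable work has gone into proving that criteria in the style of Schwarz (1978) are consistent. For example, Nishii (1984) treated least squares, Machado (1993) treated M-estimation, and Lee et al. (2014) treated quantile regression. Wang (2009) replaced the loglikelihood by the Wilcoxon dispersion function of Jaeckel (1972), and showed that the resulting criterion is consistent without a parametric model for the errors.

Wang's proof expands the dispersion function around a pseudo-true parameter in each candidate model. It relies on an extension to misspecified models of the uniform quadratic approximation in Hettmansperger & McKean (1998, §3·5), and on the limiting behaviour of the rank estimator in such models, following White (1981). The shortest alternative known to us is to apply the convexity method of Pollard (1991) and Hjort & Pollard (1993), which makes it enough to work near the true parameter. That route still requires a second-order expansion of the expected dispersion, a bound on the score, a proof that the remainder is negligible, a passage from pointwise to uniform convergence, and an argument that controls the function outside the local neighbourhood.

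This paper avoids approximating the dispersion function at all. We write it as a sum over pairs of observations and bound each term from below, using the triangle inequality when the two errors are nearly tied and a tangent line otherwise. The bound holds for all parameter values at once. It involves just one random vector and one random matrix, whose means are known exactly and whose variances are bounded by the same count.

The use of small errors to make a robust loss grow has precedents. Candès & Tao (2005) treated uncorrupted and corrupted observations separately in $L_1$ decoding, and d'Orsi et al. (2021) obtained curvature of Huber's loss from the observations with small noise. Closest to our argument is Gao & Lafferty (2020, Theorem 3.1), on median regression with errors that have an atom at zero. They split the expected loss into the contribution of the atom and a remainder bounded by its tangent, and control the fluctuations by an empirical process inequality. We split the observed loss instead, and weight the nearly tied pairs so that neither an atom nor an empirical process bound is needed.

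## 2. Wilcoxon-type rank regression and the criterion

Let $Y_i=\alpha+X_i'\beta_0+\epsilon_i$ for $i=1,\ldots,n$, where $p$ and $\beta_0\in\mathbb R^p$ are fixed. The $n\times p$ matrix $X$ with rows $X_i'$ is nonrandom and centred, and may change with $n$. We put $\Sigma_n=n^{-1}X'X$, and write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

With $U_i=Y_i-X_i'\beta$ and $R(U_i)$ its rank, the Wilcoxon dispersion function is

$$
W_n(\beta)=\sqrt{12}\sum_{i=1}^n\left\{\frac{R(U_i)}{n+1}-\frac12\right\}U_i=\frac{\sqrt3}{n+1}\sum_{i<j}|U_i-U_j|. \tag{1}
$$

The second form is classical. It holds because the $k$th smallest residual enters the last sum $k-1$ times with a plus sign and $n-k$ times with a minus sign. Ties may be broken arbitrarily or given midranks.

A model is a vector $\nu\in\{0,1\}^p$ marking the covariates that it includes. Let $d_\nu$ be their number, and let $\mathcal B_\nu\subseteq\mathbb R^p$ consist of the vectors that vanish in the other coordinates. The true model $\nu_0$ marks the nonzero coordinates of $\beta_0$. A model is correct if it includes all these coordinates, or equivalently if $\beta_0\in\mathcal B_\nu$.

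We fix a class of candidates containing $\nu_0$, discard any covariate that appears in no candidate, and let $\mathcal B$ be the union of the candidate spaces $\mathcal B_\nu$. The selected model $\hat\nu$ is any candidate minimizing

$$
\mathrm{WBIC}(\nu)=\min_{\beta\in\mathcal B_\nu}W_n(\beta)+\frac{\tau}{2}\,d_\nu\log n. \tag{2}
$$

Wang takes $\tau=(\sqrt{12}\int f^2)^{-1}$, where $f$ is the error density. Here $\tau$ may be any positive constant.

## 3. Asymptotic properties

### 3·1. *Consistency*

Our assumptions, labelled C1–C3, are listed in the Appendix. They require that the errors be independent and identically distributed, that $\operatorname{tr}\Sigma_n=O(1)$ and $\max_i\|X_i\|=o(n^{1/2})$, and that $\Sigma_n$ be uniformly positive definite in the directions leading from $\beta_0$ to the candidate models.

**Theorem 1.** *Suppose that the true model is a candidate and that Assumptions C1–C3 hold. Then $\mathrm{pr}(\hat\nu=\nu_0)\to1$ as $n\to\infty$.*

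The theorem is a direct consequence of the following bound.

**Proposition 1.** *Suppose that Assumptions C1–C3 hold, and let $b_n$ be any positive constants tending to infinity. Then, with probability tending to one,*

$$
W_n(\beta)-W_n(\beta_0)\ \ge\ n^{1/2}\|\beta-\beta_0\|-b_n\quad\text{for all }\beta\in\mathcal B. \tag{3}
$$

Both proofs are in the Appendix. As in Nishii (1984) and Wang (2009), there are two kinds of competitor to exclude, and (3) deals with both. Adding superfluous covariates lowers the dispersion below $W_n(\beta_0)$ by at most $b_n$, which can be taken smaller than the penalty for one covariate. Omitting a relevant covariate raises the dispersion by an amount of order at least $n^{1/2}$, which exceeds any saving in penalty.

### 3·2. *Relation to Wang's assumptions*

Wang's Assumptions A1–A4 are stated for a generic candidate model. When they are imposed on all submodels, or merely when A1 and A2 hold for the full model and the errors are independent and identically distributed, C1–C3 are immediate. The conditions on the error density in A3, and the whole of A4, can then be dropped.

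If the assumptions are imposed only on a class that omits the full model, A4 has to be understood in the form in which Wang's proof uses it: every incorrect candidate has strictly larger limiting dispersion than the true model. Some such identification condition is indispensable, since an incorrect candidate could otherwise reproduce the true mean with fewer covariates. We check in the Appendix that C1–C3 hold in this case as well. Thus Theorem 1 contains Theorem 1 of Wang (2009) under either reading.

## 4. Discussion

Under C1–C3, the proof applies unchanged when $(\tau/2)\log n$ is replaced by any $a_n\to\infty$ with $a_n=o(n^{1/2})$. It also allows $\tau$ to be replaced by an estimator, common to all candidates, that is bounded away from zero and infinity in probability; one then takes $b_n=(\log n)^{1/2}$ in (3).

If $\hat\beta_\nu$ minimizes $W_n$ in a correct candidate model, then (3) bounds the sum of the nonnegative quantities $n^{1/2}\|\hat\beta_\nu-\beta_0\|$ and $W_n(\beta_0)-W_n(\hat\beta_\nu)$ by $b_n$. Since $b_n$ may diverge arbitrarily slowly, both are $O_p(1)$ under C1–C3. Root-$n$ consistency of the rank estimator is therefore a by-product of the argument. The argument does not give limiting distributions, and so does not replace the quadratic approximation in efficiency calculations.

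## Appendix

### *Assumptions and proofs*

*Assumption* C1. The errors $\epsilon_1,\ldots,\epsilon_n$ are independent, with a common distribution that does not depend on $n$.

*Assumption* C2. As $n\to\infty$, $\operatorname{tr}\Sigma_n=O(1)$ and $\max_i\|X_i\|=o(n^{1/2})$.

*Assumption* C3. There is a $\lambda>0$ such that, for all large $n$ and all $\beta\in\mathcal B$,

$$
(\beta-\beta_0)'\Sigma_n(\beta-\beta_0)\ge\lambda\|\beta-\beta_0\|^2 .
$$

*Proof of Proposition* 1. We start from the standard fact that near ties are never too rare: for some $c>0$,

$$
q(h)=\mathrm{pr}(|\epsilon_1-\epsilon_2|\le h)\ge ch\qquad(0<h\le1). \tag{4}
$$

To see this, take an interval of length one that has probability $\rho>0$, and cut it into $m=\lceil1/h\rceil\le2/h$ equal parts with probabilities $\rho_1,\ldots,\rho_m$. Then $q(h)\ge\sum_k\rho_k^2\ge\rho^2/m\ge\rho^2h/2$.

For a pair $i<j$, put

$$
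e=\epsilon_i-\epsilon_j,\qquad z=n^{-1/2}(X_i-X_j),\qquad r=\|z\|,
$$

suppressing the subscripts. Sums below run over the pairs with $r>0$, since the other pairs do not contribute to $W_n(\beta)-W_n(\beta_0)$. Because $X$ is centred, $n^{-1}\sum zz'=\Sigma_n$, and hence $n^{-1}\sum r^2=\operatorname{tr}\Sigma_n$.

Let $K=\min(b_n^{1/3},\,1/\max r)$. By C2, $K\to\infty$; also $K^2=o(b_n)$ and $Kr\le1$ for every pair. Give each pair the weight

$$
w=\frac{cKr}{q(Kr)}\,I(|e|\le Kr),
$$

so that $0\le w\le1$ by (4), and $E(w)=cKr$. With $\operatorname{sgn}(0)=0$, define

$$
S=\frac1n\sum(1-w)\operatorname{sgn}(e)\,z,\qquad A=\frac1n\sum w\,\frac{zz'}{r}.
$$

*Step* 1. We first obtain a deterministic bound. Let $t=n^{1/2}(\beta-\beta_0)$; we may suppose that $t\ne0$, as (3) is trivial otherwise. For every pair, the tangent line to the absolute value gives

$$
|e-z't|-|e|\ \ge\ -\operatorname{sgn}(e)\,z't .
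$$

For a pair with $w>0$ we have $|e|\le Kr$. The triangle inequality and $|z't|\le r\|t\|$ then give

$$
|e-z't|-|e|\ \ge\ |z't|-2|e|\ \ge\ \frac{(z't)^2}{r\|t\|}-2Kr .
$$

Multiplying these two bounds by $1-w$ and $w$ respectively, and summing over the pairs, we obtain

$$
D(t)=\frac1n\sum\big(|e-z't|-|e|\big)\ \ge\ \frac{t'At}{\|t\|}-S't-2K\operatorname{tr}A . \tag{5}
$$

*Step* 2. We now evaluate $S$ and $A$, neither of which depends on $t$. Since $e$ is symmetrically distributed and $w$ depends on it only through $|e|$, we have $E(S)=0$. Since $E(w)=cKr$, we have $E(A)=cK\Sigma_n$.

Every entry of $S$ or $A$ has the form $n^{-1}\sum\xi_{ij}$, where $\xi_{ij}$ is a function of $(\epsilon_i,\epsilon_j)$ and $|\xi_{ij}|\le r_{ij}$. We use the usual count for $U$-statistics (Hoeffding, 1948). Disjoint pairs give independent terms, each pair meets fewer than $2n$ pairs including itself, and $\operatorname{cov}(\xi_{ij},\xi_{kl})\le(r_{ij}^2+r_{kl}^2)/2$. The variance of the entry is therefore at most

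$$
n^{-2}\,2n\sum r^2=2\operatorname{tr}\Sigma_n=O(1).
$$

By Chebyshev's inequality, $\|S\|=O_p(1)$ and $\|A-cK\Sigma_n\|=O_p(1)$.

By (5) and C3, for large $n$ and all $\beta\in\mathcal B$,

$$
D(t)\ \ge\ \big(c\lambda K-\|A-cK\Sigma_n\|-\|S\|\big)\|t\|-2K\operatorname{tr}A .
$$

The coefficient of $\|t\|$ tends to infinity in probability, and $K\operatorname{tr}A=O_p(K^2)=o_p(b_n)$. With probability tending to one, therefore, $D(t)\ge\|t\|-b_n/2$ for all $\beta\in\mathcal B$. Finally, (1) shows that $W_n(\beta)-W_n(\beta_0)$ equals $D(t)$ times $\sqrt3\,n/(n+1)$. This factor lies between 1 and 2 for $n\ge2$, and (3) follows. □

*Proof of Theorem* 1. Put $a_n=(\tau/2)\log n$ and $b_n=a_n/2$, and let $\delta_\nu$ be the distance from $\beta_0$ to $\mathcal B_\nu$. Since $\mathrm{WBIC}(\nu_0)\le W_n(\beta_0)+d_{\nu_0}a_n$, on the event (3) every candidate satisfies

$$
\mathrm{WBIC}(\nu)-\mathrm{WBIC}(\nu_0)\ \ge\ n^{1/2}\delta_\nu+\left(d_\nu-d_{\nu_0}-\tfrac12\right)a_n .
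$$

If $\nu\ne\nu_0$ is correct, then $d_\nu\ge d_{\nu_0}+1$ and the right-hand side is positive. If $\nu$ is incorrect, then $\delta_\nu>0$ and the right-hand side is positive for large $n$, because $a_n=o(n^{1/2})$. There are finitely many candidates, so $\nu_0$ is the unique minimizer of (2) with probability tending to one. □

### *Verification of C1–C3 under Wang's assumptions*

Let $X_\nu$ contain the columns of $X$ in model $\nu$, with $i$th row $X_{\nu i}'$. The assumptions of Wang (2009) are as follows.

- A1: $n^{-1}X_\nu'X_\nu$ has a positive definite limit.
- A2: the diagonal entries $H_\nu^{ii}$ of $X_\nu(X_\nu'X_\nu)^{-1}X_\nu'$ tend to zero uniformly in $i$.
- A3: the true model is a candidate, and the errors are independent with a common absolutely continuous density of finite Fisher information.
- A4: the limit $G$ of $G_n(\beta)=n^{-2}\sum_{i,j}|U_i-U_j|$ has a unique minimizer $\beta_\nu^*$ on $\mathcal B_\nu$, which differs from $\beta_0$ when $\nu$ is incorrect.

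Assumption A3 includes C1. Assumptions A1 and A2 give C2, because $\|X_{\nu i}\|^2\le H_\nu^{ii}\operatorname{tr}(X_\nu'X_\nu)$ and every covariate belongs to some candidate. If A1 holds for the full model, it gives C3 directly, and the verification is complete.

Suppose instead that A1 is known only for the members of a smaller class, and that, as in Step 1 of Wang's proof, $G(\beta_\nu^*)>G(\beta_0)$ for each incorrect candidate. For a correct candidate, $\beta-\beta_0\in\mathcal B_\nu$ whenever $\beta\in\mathcal B_\nu$, so A1 gives the inequality in C3.

Write $\|v\|_n=(v'\Sigma_nv)^{1/2}$. If C3 failed, there would be an incorrect candidate $\nu$ and points $\beta_n\in\mathcal B_\nu$ with $\|\beta_n-\beta_0\|_n=o(\|\beta_n-\beta_0\|)$ along a subsequence. By A1 and C2, for some constant $C$,

$$
\|\beta_n\|\le C\|\beta_n\|_n\le C\|\beta_0\|_n+C\|\beta_n-\beta_0\|_n=O(1)+o(\|\beta_n\|).
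$$

Thus $\beta_n$ is bounded. Along a further subsequence it converges to some $\bar\beta\in\mathcal B_\nu$, and $\|\bar\beta-\beta_0\|_n\to0$. Along that subsequence,

$$
|G_n(\bar\beta)-G_n(\beta_0)|\le\frac2n\sum_{i=1}^n|X_i'(\bar\beta-\beta_0)|\le2\|\bar\beta-\beta_0\|_n\to0 .
$$

Hence $G(\beta_\nu^*)\le G(\bar\beta)=G(\beta_0)$, a contradiction. So C3 holds.

For such a class, the inequality $\beta_\nu^*\ne\beta_0$ alone would not suffice. Take normal errors, and let the first two covariates cycle through $(1,0)$, $(0,1)$ and $(-1,-1)$ before centring. Let the third covariate be their sum, let $\beta_0=(1,1,0)'$, and let the candidates be $\nu_0$ and $\nu=(0,0,1)'$. Both candidates satisfy A1–A4 as worded, with $\beta_\nu^*=(0,0,1)'$. However, $W_n(\beta_\nu^*)=W_n(\beta_0)$. By Proposition 1 applied to the first two covariates, the larger model improves on this value by only $O_p(1)$, so the criterion selects $\nu$ with probability tending to one.
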